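# A sharp threshold for reading sparse memories from binary Hebbian synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of an attractor network counts the patterns it can recall from a cue. We ask when the connectivity matrix alone determines those patterns. We study a fully connected network of $N$ neurons that stores independent random patterns with a clipped Hebbian rule. A fixed fraction $R$ of the synapses is potentiated, and the coding level satisfies $f\to0$ and $Nf/\ln N\to\infty$. We prove that there is an all-or-nothing transition where the entropy of the patterns, per pair of neurons, equals the binary entropy of $R$. Below it, an observer with unlimited computing power and no cue recovers the patterns, up to their order and a vanishing fraction of errors. Above it, every observer has vanishing average overlap with them. For $R=1/2$ the transition lies above the predicted recall capacity. For small $R$, for instance $R=0.1$, it lies below, so the network can complete memories that cannot be found from its wiring. We also obtain the information carried by any fixed discrete synapse, and show that the usual replacement of clipping by Gaussian noise gives the wrong threshold.

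## 1 Introduction

Hebbian networks store many patterns when the patterns are sparse [1], and they lose little when their synapses are made binary [2, 3]. Feng and Brunel [4] computed the capacity of the clipped Tsodyks–Feigel'man (CTF) model, including the case where a high clipping threshold makes the connectivity sparse. Their equations have a puzzling consequence. In the sparse coding limit with 10% connectivity, the patterns stored at capacity have an entropy of $0.342$ nats per pair of neurons. A symmetric binary matrix of that density holds at most $0.325$ nats per pair. The network therefore recalls more than its synapses can specify. It has long been known that stable patterns need not be extractable information [5]. Here we ask at what load the CTF matrix stops determining its memories.

Goldt, Krzakala, Zdeborová and Brunel [6] introduced the Bayesian reconstruction of memories from connectivity. Their theory treats a bounded number of patterns in strong independent noise. Near capacity the situation is different: there are many more patterns than neurons, and the only noise is their mutual interference. This is a matrix factorization problem of high rank. For rank proportional to $N$ and Gaussian noise, Camilli and Mézard [7] analysed a suboptimal scheme with replicas, and Barbier, Camilli, Ko and Okajima [8] conjectured a factorization transition. All-or-nothing transitions have been proved for one sparse spike [9] and for signals observed through independent random measurements [10, 11]. Those results do not apply to the CTF matrix, which is a deterministic function of the patterns. To our knowledge its threshold has not been determined before.

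We show that in the sparse coding limit the threshold is exactly the counting bound. Below it, almost exact reconstruction is possible without any side information. Above it, no positive fraction of the memories can be found, even approximately. These results do not rely on the replica method.

## 2 Results

### 2.1 Reconstruction from a fully connected network with binary synapses

The entries $\eta_i^\mu$ of $p$ patterns are independent Bernoulli variables with mean $f$. Let $X$ be the $N\times p$ matrix with entries $(\eta_i^\mu-f)/\sqrt{f(1-f)}$, rows $x_i$ and columns $\xi^\mu$. Up to an affine change of the weights, the CTF rule is

$$G_{ij}=\frac{\langle x_i,x_j\rangle}{\sqrt p},\qquad W_{ij}=\mathbf 1\{G_{ij}>T\}\qquad(i\ne j).\tag{1}$$

The threshold $T$ is fixed. The limiting connection probability is $R=\Phi(T)$, where $\Phi$ is the upper tail of the standard Gaussian density $\varphi$.

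Entropies are in nats, and $h$ is the binary entropy. Throughout we assume

$$N\to\infty,\qquad f\to0,\qquad \frac{Nf}{\ln N}\to\infty,\qquad \frac{Np\,h(f)}{\binom N2}\to S\in(0,\infty).\tag{2}$$

The load $S$ is the pattern entropy per pair of neurons. In the usual notation, $\alpha=p/N\sim S/(2f|\ln f|)$. The coding level may vanish arbitrarily slowly, or almost as fast as $\ln N/N$.

A *reader* is any procedure, possibly randomized, that knows the parameters, sees $W$, and outputs $p$ nonzero vectors $\hat\xi^\nu$. Its overlap with the memories is

$$m=\frac1p\sum_\mu\max_\nu\frac{|\langle\hat\xi^\nu,\xi^\mu\rangle|}{\sqrt N\,\|\hat\xi^\nu\|}.$$

**Theorem 1.** *Assume (1) and (2).*

*(a) The entropy of the matrix satisfies $H(W)/\binom N2\to\min\{S,h(R)\}$.*

*(b) Suppose $S<h(R)$, and draw $\eta'$ from the posterior law of $\eta$ given $W$. With probability tending to one, after its patterns are reordered, $\eta'$ differs from $\eta$ in $o(Npf)$ entries.*

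*(c) Suppose $S>h(R)$. Then $\mathbb E\,m\to0$ for every reader. Moreover, $W$ can be coupled to an Erdős–Rényi graph of density $R$ so that they differ in $o(N^2)$ edges on average.*

Since $Npf$ is the expected number of active entries, part (b) recovers almost all active neurons of almost all patterns.

### 2.2 Other synapses

Suppose now that, given $X$, the weights $W_{ij}$ for $i<j$ are drawn independently from a fixed channel $Q(\cdot\mid G_{ij})$. Let $\mathcal I$ be the mutual information of this channel when its input is a standard Gaussian.

**Theorem 2.** *Assume (2). Suppose that $Q$ has finitely many outputs and each $Q(w\mid\cdot)$ is continuous almost everywhere, or that $Q$ adds Gaussian noise of positive variance. Then*

$$I(X;W)\Big/\binom N2\to\min\{S,\mathcal I\}.$$

*If $S>\mathcal I$, then $\mathbb E\,m\to0$ for every reader, even one that also receives arbitrary discrete advice of entropy $o(N^2)$.*

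This covers multi-level and stochastic synapses. It also covers symmetric random dilution at a fixed rate, with known locations of the missing synapses.

The proof interpolates between the network and independent scalar channels, as in low-rank estimation [12]. The main difficulty is to show that the Hebbian sums of a new neuron are nearly independent Gaussians under the posterior (Appendices II and III). For this we adapt the pinning method [13, 14] and the projection approach to Fisher information [15].

An entropy formula leaves room for $e^{o(N^2)}$ unrelated solutions, so Theorem 1(b) needs a separate argument. Appendix V shows that a second solution induces an approximate isometry of a discrete cube. The Friedgut–Kalai–Naor theorem [16] then forces it to be a relabeling.

### 2.3 Reconstruction compared with recall

Following Sompolinsky [2], Feng and Brunel replace clipping by additive Gaussian noise of variance $\Delta_0^2$. The sparse coding limit of their replica-symmetric equations predicts recall up to the load

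$$S_c=\frac1{1+\Delta_0^2}=\frac{\varphi(T)^2}{R(1-R)}.$$

The next statement is a rigorous form of the standard signal-to-noise argument [3]. We include it so that the comparison does not depend on that prediction.

**Proposition 3.** *Assume (1), (2) and $S<\beta S_c$ for some $\beta\in(0,1]$. Form a cue $V\in\{0,1\}^N$ by keeping each active neuron of a given pattern independently with probability $\beta$. There are thresholds $\theta_i$, depending on the patterns only through $k_i=\sum_\mu\eta_i^\mu$, such that one parallel update*

$$V_i\leftarrow\mathbf 1\Big\{\sum_{j\ne i}(W_{ij}-R)V_j>\theta_i\Big\}$$

*returns the pattern with $o(Nf)$ errors, with probability tending to one.*

| $R$ | Recall, $S_c$ | Reconstruction, $h(R)$ | Gaussian substitute, $\mathcal I=-\frac12\ln(1-S_c)$ |
|---|---|---|---|
| 0.5 | 0.637 | 0.693 | 0.506 |
| 0.2 | 0.490 | 0.500 | 0.337 |
| 0.1 | 0.342 | 0.325 | 0.209 |
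| 0.01 | 0.072 | 0.056 | 0.037 |

*Table 1. Critical loads, in nats per pair of neurons.*

At $R=1/2$, the memories can be read at every load where recall is predicted. Numerically, the two thresholds cross at $R\approx0.163$. As $R\to0$ we have $h(R)\sim R|\ln R|$ and $S_c\sim2R|\ln R|$, so reconstruction stops at half the recall capacity.

In the window $h(R)<S<S_c$, draw $\eta'$ from the posterior given $W$ and the counts $k_i$. It produces exactly the same weights and thresholds as $\eta$, and Proposition 3 applies to it equally. The counts have entropy $o(N^2)$, so by Theorem 2 its overlap with $\eta$ vanishes. The same network thus completes two unrelated sets of memories, and either set could have built it.

Finally, the Gaussian substitution does not extend from recall to reconstruction. At $R=1/2$ and $S=0.6$, for example, the clipped matrix reveals almost all its memories, while its Gaussian substitute gives every reader vanishing overlap.

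## 3 Discussion

For sparse patterns, clipped Hebbian learning is an asymptotically optimal compression scheme. Each synapse uses only the activity of its own two neurons, yet the matrix identifies almost all memories up to the limit that applies to any symmetric binary matrix of the same density. Recall is a different task, because the cue supplies information of its own. Either capacity can be the larger one.

Several questions remain open. We do not prove error-free reconstruction or treat reconstruction at $S=h(R)$. Our reader samples from the posterior, and we know no efficient way to do this. Proposition 3 concerns one update with neuron-dependent thresholds, rather than exact fixed points. We also give no rates of convergence. The recall capacity approaches its sparse limit very slowly [4], so the value $R\approx0.163$ should not be applied directly at biological coding levels.

## Appendix

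### I. Notation and elementary facts

Put $\ell=\ln(1/f)$, $k=pf$ and $L=ph(f)$. Thus $L$ is the entropy of a row. By (2),

$$L\sim k\ell\sim SN/2,\qquad \ln N\ll k\ll N\ll p,\qquad pf^2\to\infty,\qquad p\ln p=o(N^2).$$

We write $D$ for relative entropy and $\|\cdot\|_F$ for the Frobenius norm. The letter $Z$ denotes standard Gaussian noise. If $X'$ is a posterior sample given data $U$, then $(X',U)$ has the same law as $(X,U)$.

**Moments.** We have $\mathbb E|X_{11}|^3\le(f(1-f))^{-1/2}$ and $\mathbb EX_{11}^4\le(f(1-f))^{-1}$. Hence $G_{12}$ tends in law to $\mathcal N(0,1)$, $\|x_i\|^2/p\to1$ in mean square, and

$$\mathbb E\|XX^\top/p-\mathrm{Id}\|_F^2\le \frac{N^2}p+\frac N{k(1-f)}=o(N).\tag{3}$$

**Counting.** Since $\binom pn f^n\le(1+f)^p\le e^k$, every random set $s\subset[p]$ satisfies

$$H(s)\le L\,\mathbb E|s|/k+o(N).\tag{4}$$

**A concave function.** Feed $g+g'$ into a finite-output channel as in Theorem 2, where $g\sim\mathcal N(0,1-v)$ and $g'\sim\mathcal N(0,v)$ are independent. Call the output $w$, and put $\mathcal H(v)=H(w\mid g)$. This function is continuous on $[0,1]$, and $\mathcal H(1)-\mathcal H(0)=\mathcal I$.

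It is also concave. To see this, write the input as a sum of i.i.d. Gaussians $g_1,\dots,g_n$. The successive decrements of $\mathcal H(1-i/n)$ are $I(g_i;w\mid g_{<i})=I(g_n;w,g_{<i})$, which increase with $i$. In particular,

$$\mathcal H(v)-\mathcal H(0)\ge v\,\mathcal I.\tag{5}$$

**Hints.** A hint of strength $\gamma$ is the observation $C_\gamma=\sqrt{\gamma(N-1)/p}\,X+Z$. For other data $U$, with $Z$ independent of $(X,U)$, the I-MMSE identity [17] reads

$$\frac{d}{d\gamma}\frac{I(X;C_\gamma\mid U)}{\binom N2}=\frac{\mathbb E\|X-\mathbb E[X\mid U,C_\gamma]\|_F^2}{Np}.\tag{6}$$

The two possible means of an entry of $C_\gamma$ are a distance $a$ apart, where $a^2\sim2\gamma\ell/S$. Suppose there are no other data and $\gamma<S$. The posterior odds of an active entry are then $\frac f{1-f}e^{a^2/2+aZ}$, which tends to zero in probability. So the right side of (6) tends to one, and

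$$\liminf I(X;C_\gamma)\Big/\binom N2\ge\min\{\gamma,S\}.\tag{7}$$

### II. The posterior covariance between neurons

**Lemma 4.** *Fix $\gamma_0>0$. Let $\mathcal G$ be any data that include a hint of strength at least $\gamma_0$. Put*

$$\hat X=\mathbb E[X\mid\mathcal G],\qquad \Sigma=p^{-1}\mathbb E[(X-\hat X)(X-\hat X)^\top\mid\mathcal G].$$

*Then $\mathbb E\sum_{i\ne j}\Sigma_{ij}^2=o(N)$, uniformly over such data.*

*Proof.* Let $X'$ be a posterior sample and $O_{ij}=\langle x_i,x_j'\rangle/p$. We have $\Sigma=\mathbb E[XX^\top/p-O\mid\mathcal G]$. By (3), it suffices to show that $\mathbb E\sum_{i\ne j}O_{ij}^2=o(N)$. Fix $\delta>0$.

*Small entries.* Suppose first that $x_i$ and $x_j'$ were independent. Then $pO_{ij}$ would be a sum of $p$ independent centered terms with variance one, bounded by $1/f$. Each has log moment generating function at most $t^2e^{|t|/f}/2$. Taking $t=f\ell z/(2\delta)$ gives, for large $N$,

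$$\mathbb P(|O_{ij}|\ge z)\le2e^{-k\ell z^2/(4\delta)}\qquad(0<z\le\delta).$$

Thus $\psi_{ij}=\frac{k\ell}{8\delta}O_{ij}^2\mathbf 1\{|O_{ij}|\le\delta\}$ has $\mathbb Ee^{\psi_{ij}}\le3$ under independence. Under the true law, the variational formula for relative entropy gives $\mathbb E\psi_{ij}\le I(x_i;x_j')+\ln3$. The rows of $X$ are independent, so $\sum_iI(x_i;x_j')\le H(x_j')=L$. The small entries therefore contribute at most

$$8\delta N\,\frac{L+N\ln3}{k\ell}=O(\delta N).$$

*Large entries.* Let $s_i$ and $s_j'$ be the sets of active entries of $x_i$ and $x_j'$. Threshold row $j$ of the hint midway between its two possible means, obtaining a set $\tilde s_j$. Each entry is misclassified with probability $o(1)$. For $i\ne j$,

$$|s_i\cap s_j'|\le|s_i\cap\tilde s_j|+|s_j'\setminus\tilde s_j|.$$

Both terms are binomial with mean $o(k)$. For the second, this holds because $X'$ and $X$ have the same joint law with the hint. When $|s_i|,|s_j'|\le2k$ we have $O_{ij}=|s_i\cap s_j'|/k+O(f)$. Chernoff's bound now gives $\mathbb P(|O_{ij}|>\delta)\le e^{-\Omega(k)}$. Since $|O_{ij}|\le1/f\le N$, these entries contribute $o(1)$. Let $\delta\to0$. ∎

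### III. The Hebbian sums of a new neuron

Fix $\sigma,\varepsilon\in(0,1)$. Put $\sigma_0^2=\varepsilon^{-5}$ and $K=\lceil(\sigma_0/\sigma)^4\rceil$. Split $[p]$ into blocks $P_1,\dots,P_K$ whose sizes differ by at most one, and define

$$V_b(u)=\sqrt{K/p}\sum_{\mu\in P_b}u_\mu\xi^\mu.$$

A *probe* draws a fresh vector $u$ with the law of a row and reveals it. An *exact* probe also reveals all the $V_b(u)$. A *noisy* probe reveals all the $V_b(u)+\sigma_0Z_b$, with independent noises.

We use $M$ noisy probes and $r$ exact probes. These numbers are revealed, and are independent uniform integers in $[M_0,2M_0)$ and $[0,r_0^2)$, where

$$M_0=\lceil L/(K\varepsilon^4)\rceil,\qquad r_0=\lfloor L^{1/4}\rfloor.$$

A noisy probe carries at most $KN/(2\sigma_0^2)$ nats about $X$. An exact probe carries $O(KN\ln N)$ nats, because, given $u$, each of its coordinates is determined by two counts. Therefore

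$$I(X;\text{probes})\le\varepsilon NL+o(N^2).\tag{8}$$

**Lemma 5.** *Let $\mathcal G$ consist of the probes and any other data $U$ that include a hint of strength at least $\gamma_0$. Let $\hat X$ and $\Sigma$ be as in Lemma 4. For a fresh row $x$, put*

$$V=Xx/\sqrt p,\qquad \hat V=\hat Xx/\sqrt p,\qquad Y=V+\sigma Z.$$

*Then, uniformly in $U$ and with an absolute implied constant,*

$$\sum_j\mathbb E\,D\big(P_{Y_j\mid\mathcal G,x,Y_{-j}}\,\big\|\,\mathcal N(\hat V_j,\Sigma_{jj}+\sigma^2)\big)\le O(\varepsilon N/\sigma^4)+o(N).$$

*Proof.* Write $V_b=V_b(x)$ and $\hat V_b=\mathbb E[V_b\mid\mathcal G,x]$. Then $V=K^{-1/2}\sum_bV_b$ and $\mathbb E\|V_b\|^2\le2N$.

Put $\theta=\sigma_0/(\sigma\sqrt K)$, so that $\sqrt K\theta^2\le1$. Decompose $Z=\theta Z'+\sqrt{1-\theta^2}Z''$ with $Z'$ and $Z''$ independent. For every $b$,

$$Y=K^{-1/2}\Big(V_b+\sigma_0Z'+\sum_{c\ne b}V_c\Big)+\sigma\sqrt{1-\theta^2}\,Z''.\tag{9}$$

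Define

$$a_b=\mathbb E[V_b\mid\mathcal G,\,x|_{P_b},\,V_b+\sigma_0Z'],\qquad d_b=a_b-\hat V_b,\qquad n_b=\mathbb E[d_b\mid\mathcal G,Z'].$$

*Step 1: a noisy look at one block reveals little.* We claim that

$$K^{-1}\sum_b\mathbb E\|d_b\|^2=O(\varepsilon N).\tag{10}$$

Condition on $M$ and $r$, and write $e_M=\mathbb E\operatorname{tr}\Sigma$. Let $X'$ be a posterior sample, and let $u_1,\dots,u_M$ be the vectors of the noisy probes. For a row $i$ and a block $b$, put $q=\sqrt{K/p}\,(x_i-x_i')|_{P_b}$.

For a fixed value of $q$ with $\|q\|^2\ge\varepsilon$ and an independent $u$, the variable $\langle q,u\rangle^2/\|q\|^2$ has mean one. Its second moment is at most $3+K/(\varepsilon pf^2(1-f)^2)\le4$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the event

$$\|q\|^2\ge\varepsilon,\qquad M^{-1}\sum_{a\le M}\langle q,u_a\rangle^2\le(1-\varepsilon)\|q\|^2$$

would have probability at most $e^{-M\varepsilon^2/8}$ if $q$ were independent of the $u_a$. By data processing, its true probability is at most

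$$\frac{H(q)+\ln2}{M\varepsilon^2/8}=O(\varepsilon^2),$$

since $H(q)\le2|P_b|h(f)$. Also $\mathbb E\|q\|^4=O(1)$. Cauchy–Schwarz and the symmetry of the probes give $\mathbb E\langle q,u_M\rangle^2\ge\mathbb E\|q\|^2-O(\varepsilon)$.

Sum over $i$ and average over $b$. The expected squared distance to a posterior sample is twice the minimum mean square error. So the minimum mean square error of $V_b(u_M)$, averaged over $b$, is at least $e_M-O(\varepsilon N)$.

The extra observation that defines $a_b$ is distributed as part of an $(M+1)$th noisy probe. Hence

$$K^{-1}\sum_b\mathbb E\|V_b-a_b\|^2\ge e_{M+1}-O(\varepsilon N),\qquad K^{-1}\sum_b\mathbb E\|V_b-\hat V_b\|^2=e_M.$$

By Pythagoras, the left side of (10) is the difference of these two averages. The mean of $e_M-e_{M+1}$ over $M$ is at most $N/M_0$, which proves (10).

*Step 2: the blocks decouple.* Define $a_b^+$ like $a_b$, but condition also on $(x|_{P_c},V_c)$ for all $c\ne b$. These variables are distributed as part of one more exact probe. As $r$ varies, $a_b=a_b^{(r)}$ is a martingale whose second moment is at most $2N$. Averaging over $r$ gives

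$$\mathbb E\|a_b^+-a_b\|^2\le2N/r_0^2=o(N).\tag{11}$$

Let $\mathcal G_r$ be the data with $r$ exact probes. The operators $\Pi_r=\mathbb E[\,\cdot\mid\mathcal G_{r+1},Z']-\mathbb E[\,\cdot\mid\mathcal G_r,Z']$ are mutually orthogonal projections. Split the range of $r$ into $r_0$ intervals of length $r_0$. On the interval starting at $t$,

$$\sum_r\mathbb E\|\Pi_ra_b^{(r)}\|^2\le2\,\mathbb E\|a_b^{(t)}\|^2+2r_0\,\mathbb E\|a_b^{(t+r_0)}-a_b^{(t)}\|^2.$$

So the average over all $r$ is $O(N/r_0)$. Moreover $\Pi_r\hat V_b=0$, because $x$ is centered.

For $c\ne b$, the vector $d_c-n_c$ is a function of $\mathcal G$, $Z'$ and $(x|_{P_c},V_c)$. The conditional mean of $d_b-n_b$ given these variables has second moment at most $\mathbb E\|\Pi_ra_b^{(r)}\|^2$. Consequently,

$$\mathbb E\langle d_b-n_b,\,d_c-n_c\rangle=o(N)\qquad(b\ne c).\tag{12}$$

*Step 3: the response to the noise is linear.* Put $\Gamma_b=\mathbb E[(V_b-a_b)(V_b-a_b)^\top\mid\mathcal G]$. The error $V_b-a_b$ is uncorrelated with $V_b+\sigma_0Z'$, and $Z'$ is independent of $V_b$ and $\hat V_b$. It follows that

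$$\mathbb E[n_bZ'^\top\mid\mathcal G]=\Gamma_b/\sigma_0,\qquad \mathbb E[n_b\mid\mathcal G]=0.$$

Given $\mathcal G$, expand $n_b$ in Hermite polynomials of $Z'$. Conditioning on $Z$ multiplies the terms of degree $j$ by $\theta^j$. Hence

$$\mathbb E[n_b\mid\mathcal G,X,x,Z]=\frac{\theta}{\sigma_0}\Gamma_bZ+\rho_b,\qquad\mathbb E\|\rho_b\|^2\le\theta^4\,\mathbb E\|d_b\|^2.$$

Let $\mathcal Y=(\mathcal G,x,Y)$ and $\Gamma=K^{-1}\sum_b\Gamma_b$. By (9), $\mathbb E[V_b\mid\mathcal Y]=\mathbb E[a_b^+\mid\mathcal Y]$. Summing over $b$,

$$\mathbb E[V-\hat V-\Gamma Z/\sigma\mid\mathcal Y]=K^{-1/2}\sum_b\mathbb E\big[(a_b^+-a_b)+(d_b-n_b)+\rho_b\,\big|\,\mathcal Y\big].$$

The first normalized sum has second moment $o(N)$, by (11). The second has second moment $O(\varepsilon N)+o(N)$, by (10) and (12). The third has second moment $O(K\theta^4\varepsilon N)=O(\varepsilon N)$.

*Step 4: conclusion.* We have $\Gamma=\Sigma-\Lambda$, where $\Lambda=K^{-1}\sum_b\mathbb E[d_bd_b^\top\mid\mathcal G]$. With $A=\mathbb E[XX^\top/p-\mathrm{Id}\mid\mathcal G]$, we have $0\preceq\Lambda\preceq\Sigma\preceq\mathrm{Id}+A$. This gives $\|\Lambda\|_F^2\le\operatorname{tr}\Lambda+\|\Lambda\|_F\|A\|_F$, and so $\|\Lambda\|_F^2\le2\operatorname{tr}\Lambda+\|A\|_F^2$.

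Let $\Sigma_0$ be the diagonal part of $\Sigma$. By (3), (10) and Lemma 4, $\mathbb E\|\Gamma-\Sigma_0\|_F^2=O(\varepsilon N)+o(N)$. Thus

$$\zeta=\mathbb E[V-\hat V-\Sigma_0Z/\sigma\mid\mathcal Y]\quad\text{satisfies}\quad\mathbb E\|\zeta\|^2=O(\varepsilon N/\sigma^2)+o(N).$$

Let $\pi$ be the density of $Y$ given $(\mathcal G,x)$. Its score is $\nabla\ln\pi(Y)=-\mathbb E[Z\mid\mathcal Y]/\sigma$, so

$$\zeta_j=Y_j-\hat V_j+(\Sigma_{jj}+\sigma^2)\,\partial_j\ln\pi(Y).$$

The function $\partial_j\ln\pi$ is also the score of $Y_j$ given $Y_{-j}$. The Gaussian logarithmic Sobolev inequality [18] states that a density $\nu$ on $\mathbb R$ satisfies

$$D(\nu\|\mathcal N(a,v))\le\frac1{2v}\int\big(y-a+v(\ln\nu)'(y)\big)^2\nu(y)\,dy.$$

The $j$th term in the lemma is therefore at most $\mathbb E\zeta_j^2/(2\sigma^2)$. ∎

### IV. Proof of Theorem 2 and of Theorem 1(a), (c)

**Upper bound.** We have $I(X;W)\le H(X)=NL$, and $I(X;W)\le\sum_{i<j}I(G_{ij};W_{ij})\le\binom N2(\mathcal I+o(1))$.

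**Lower bound.** We prove that, for every $\gamma_0>0$,

$$\liminf I(X;W,C_{\gamma_0})\Big/\binom N2\ge\min\{S,\mathcal I+\gamma_0\}.\tag{13}$$

By (6), the hint contributes at most $\gamma_0$ to the left side. Letting $\gamma_0\to0$ then gives the formula in Theorem 2, and with it Theorem 1(a).

The Gaussian channel reduces to finite-output channels by increasingly fine quantization. We may further assume that $W_{ij}\sim Q(\cdot\mid G_{ij}+\sigma Z_{ij})$ for some $\sigma\in(0,1)$. Indeed, the smoothed and original outputs can be coupled so that their limiting probability of disagreement vanishes as $\sigma\to0$. By Fano's inequality, the resulting changes in both sides of (13) vanish too. From now on, $\mathcal I$ and $\mathcal H$ refer to the smoothed channel.

Reveal each synapse independently with probability $t$, together with $C_\gamma$ and the probes. Let $\Psi(t,\gamma)$ be the information these data give about $X$, divided by $\binom N2$. By (6), $\partial_\gamma\Psi=v$, where $v=v(t,\gamma)$ is the minimum mean square error per entry of $X$. By symmetry, for any $j<N$,

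$$\partial_t\Psi=H(W_{Nj}\mid\text{all other data})-H(W_{Nj}\mid G_{Nj}).$$

The last term tends to $\mathcal H(0)$.

Let $\mathcal G$ be the data restricted to the first $N-1$ neurons. Put $x=x_N$ and $Y_j=G_{Nj}+\sigma Z_{Nj}$. All data other than $W_{Nj}$ can be generated from $(\mathcal G,x,Y_{-j})$ with independent randomness. The first entropy is therefore at least $H(W_{Nj}\mid\mathcal G,x,Y_{-j})$.

Apply Lemma 5 to these $N-1$ neurons, and then Pinsker's inequality. On average over $j$, the last entropy is within $\omega(\varepsilon)+o(1)$ of the expected output entropy for the input law $\mathcal N(\hat V_j,\Sigma_{jj})$. Here $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ with $\sigma$ fixed. This output entropy is bounded and uniformly continuous in the mean and variance of the input, because $\sigma>0$.

Given $\mathcal G$, $\hat V_j$ is a sum of independent centered terms with total variance $\|\hat x_j\|^2/p$. The expected sum of their third absolute moments is at most $1/(f(1-f)\sqrt p)\to0$. So Lindeberg's argument replaces $\hat V_j$ by a Gaussian with that variance. Also,

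$$\|\hat x_j\|^2/p+\Sigma_{jj}=\mathbb E[\|x_j\|^2/p\mid\mathcal G]\to1$$

in mean square. The expected output entropy is thus $\mathbb E\,\mathcal H(\min\{\Sigma_{jj},1\})+o(1)$. Finally, $\mathbb E\Sigma_{jj}\ge v$, since $\mathcal G$ is part of the data. By (5),

$$\partial_t\Psi\ge\mathcal I\,\partial_\gamma\Psi-\omega(\varepsilon)-o(1),$$

uniformly for $t\in[0,1]$ and $\gamma\ge\gamma_0$. Integrating along $\gamma=\gamma_0+(1-t)\mathcal I$ gives

$$\Psi(1,\gamma_0)\ge\Psi(0,\gamma_0+\mathcal I)-\omega(\varepsilon)-o(1).$$

Use (7) on the right, remove the probes on the left using (8), and let $\varepsilon\to0$. This proves (13).

**Failure of every reader.** Suppose $S>\mathcal I$, and take $\gamma=S-\mathcal I$. By (13), $H(X\mid W,C_\gamma)=o(N^2)$. For advice $\Xi$ of entropy $o(N^2)$, the upper bound gives $H(X\mid W,\Xi)\ge\gamma\binom N2-o(N^2)$. Therefore

$$I(X;C_\gamma\mid W,\Xi)\ge\gamma\binom N2-o(N^2).$$

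The right side of (6) decreases in $\gamma$ and is at most one. With $U=(W,\Xi)$, its value at $\gamma=0$ must therefore tend to one. Equivalently,

$$\mathbb E\|\mathbb E[X\mid W,\Xi]\|_F^2=o(Np).\tag{14}$$

It suffices to consider deterministic readers. For each $\mu$, add to the advice the index $\nu$ and the sign that achieve the maximum in $m$. This costs $p\ln(2p)=o(N^2)$ nats. Cauchy–Schwarz and (14) give $\mathbb E\,m\to0$.

**The coupling in Theorem 1(c).** By part (a), the relative entropy of $W$ with respect to the Erdős–Rényi law is $d=o(N^2)$. Marton's inequality [19] states that a law at relative entropy $d$ from a product law on $n$ coordinates can be coupled to it with at most $\sqrt{nd/2}$ expected disagreements. Take $n=\binom N2$. ∎

### V. Proof of Theorem 1(b)

Fix $c$ with $S/h(R)<c<1$, and call the first $n=\lfloor cN\rfloor$ neurons the *core*. Put $\kappa=\lim n/L=2c/S$, so that $\kappa h(R)>1$.

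In this appendix, $X$ and $X'$ denote the core rows of the truth and of the posterior sample, and $\mathcal F=(X,X')$. Let $s,s'\subset[p]$ be the sets of patterns in which neuron $N$ is active, in the truth and in the sample. Let $J$ be an independent uniform core neuron. For $t\subset[p]$, define the *fields*

$$g(t)=k^{-1/2}\sum_{\mu\in t}X_{J\mu},\qquad g'(t)=k^{-1/2}\sum_{\mu\in t}X'_{J\mu}.$$

We call $|t|/k$ the *mass* of $t$. We pass to subsequences freely, since each conclusion will hold along a further subsequence of any given one.

**Lemma 6.** *Fix $r$. Let $t_1,\dots,t_r$ be disjoint random sets, chosen before $J$ and depending arbitrarily on $X$, with uniformly integrable masses. Their fields are tight. If the vectors of masses and fields converge jointly in law to $(u,g)$, then*

$$\limsup\frac{H(t_1,\dots,t_r\mid X)}L\le\mathbb E\sum_au_a-\kappa\,\mathbb E\,D\big(P_{g\mid u}\,\big\|\,\mathcal N(0,\operatorname{diag}u)\big).$$

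*The same holds for $X'$.*

*Proof.* Write $t=(t_1,\dots,t_r)$. The rows are independent, so $H(t\mid X)\le H(t)-\sum_jI(t;x_j)$. Bound $H(t)$ by (4).

By data processing and convexity, $\sum_jI(t;x_j)\ge nD(P\|\tilde P)$. Here $P$ is the law of the masses and fields, and $\tilde P$ is their law when $X$ is replaced by an independent copy. Under $\tilde P$, the fields are asymptotically independent Gaussians with the masses as variances, because $kf\to\infty$. Since $D(P\|\tilde P)\le H(t)/n=O(1)$, the laws $P$ are tight. Lower semicontinuity of relative entropy finishes the proof. ∎

The set $s$ is independent of $X$ and has entropy $L$. Applying the lemma to a partition of $s$ gives the following fact.

> **(G)** For any random partition of $s$ into a fixed number of parts, the limiting fields, given the limiting masses, are independent centered Gaussians with those variances. The same holds for $s'$ and $g'$.

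**Step 1: entropy estimates.** The core has load $S/c<h(R)$, and $X$ and $X'$ produce the same core synapses. By Theorem 1(a), $H(X'\mid X)=o(N^2)$. The $N-n$ remaining rows of the truth thus have entropy at least $(N-n)L-o(N^2)$ given $\mathcal F$. Subadditivity and symmetry give

$$H(s\mid\mathcal F)\ge L-o(N).\tag{15}$$

Next apply Theorem 1(a) to the core together with neuron $N$. By the chain rule and symmetry, one row has entropy $o(N)$ given the other rows and the synapses. The synapses between neuron $N$ and the core are a function of $(X',s')$. Hence

$$H(s\mid\mathcal F,s')=o(N).\tag{16}$$

Let $\mathcal H$ be the function of Appendix I for the clipping channel. Then $\chi(u)=\kappa\mathcal H(u)-u$ is continuous and concave, with $\chi(0)=0<\chi(1)$. Fix $\varepsilon\in(0,1/2)$ such that $\chi(\varepsilon)<\chi(1)$.

Form $B\subset s$ by deleting each element independently with probability $\varepsilon$. By (4), $H(B)\le(1-\varepsilon)L+o(N)$ and $H(s\mid B)\le\varepsilon L+o(N)$. Together with (15), this gives

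$$H(B\mid\mathcal F)=(1-\varepsilon)L+o(N),\qquad H(s\mid\mathcal F,B)=\varepsilon L+o(N).\tag{17}$$

**Step 2: the subset $B$ has a counterpart.** We show that there is a set $B'\subset s'$, determined by $(\mathcal F,s,s',B)$, such that

$$g(B)-g'(B')\to0\quad\text{in probability.}\tag{18}$$

Given $(\mathcal F,B)$, draw independent copies $(s_a,s_a')$ of $(s,s')$, for $a\ge1$. Consider the cells of the Venn diagrams of $(B,s_1,\dots,s_r)$ and of $(s_1',\dots,s_r')$, omitting the exterior cells. Pass to a subsequence on which their masses and fields converge jointly, for every $r$.

By (17), $H(B,s_1,\dots,s_r\mid X)\ge(1-\varepsilon+r\varepsilon)L-o(N)$. The limiting mass of the union of these sets is at most $1-\varepsilon+r\varepsilon$. So Lemma 6 holds with equality: the sets $s_a\setminus B$ have intersections of zero mass, and the relative entropy vanishes. The limits of $g(B)$ and $g(s_a)$ are therefore

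$$g_0\sim\mathcal N(0,1-\varepsilon)\qquad\text{and}\qquad g_0+\sqrt\varepsilon Z_a,$$

with $g_0,Z_1,Z_2,\dots$ independent. Put $y_a=\mathbf 1\{g_0+\sqrt\varepsilon Z_a>T\}$. These variables are i.i.d. given $g_0$. As $a\to\infty$, martingale convergence gives

$$\mathbb P(y_a=1\mid y_{<a})\to\Phi\Big(\frac{T-g_0}{\sqrt\varepsilon}\Big),\qquad H(y_a\mid y_{<a})\to\mathcal H(\varepsilon).\tag{19}$$

Split $s_a'$ into its *old* part, which lies in $\bigcup_{b<a}s_b'$, and its *new* part. Let $o_a$ and $w_a$ be their limiting fields, and let $u_a$ be the limiting mass of the new part. By (G), given $u_a$, the fields $o_a$ and $w_a$ are independent Gaussians with variances $1-u_a$ and $u_a$.

We have $G_{JN}=(g(s)-fg([p]))/\sqrt{1-f}$, and $fg([p])$ has variance $f\to0$. The same holds for the sample, which has the same synapses. The limiting fields have no atom at $T$, so $y_a=\mathbf 1\{o_a+w_a>T\}$ almost surely.

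We also have $u_a\ge\varepsilon$ almost surely. Indeed, given $(\mathcal F,B,s'_{<a})$, there are two ways to describe $s_a$. One is to list $s_a\setminus B$. The other is to list the new part of $s_a'$, specify the old part with $O(k)$ nats, and use (16). Choosing the shorter list bounds the conditional entropy of $s_a$ by $L\,\mathbb E\min\{u_a,\varepsilon\}+o(N)$. By (17), that entropy is $\varepsilon L+o(N)$.

Now apply Lemma 6 to the cells of $(s_1',\dots,s_r')$. By (16) and (17), their entropy given $X'$ is at least $rH(s'\mid\mathcal F,B)\ge r\varepsilon L-o(N)$.

To bound the relative entropy, group the cells by the first set $s_a'$ that contains them. The fields in group $a$ sum to $w_a$, while $o_a$ and $y_{<a}$ are functions of earlier groups. By the chain rule and convexity, the relative entropy is at least

$$\sum_a\mathbb E\,D\big(P_{w_a\mid u_a,o_a,y_{<a}}\,\big\|\,\mathcal N(0,u_a)\big)=\sum_aI(w_a;y_{<a}\mid u_a,o_a)\ge\sum_aI_a,$$

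where $I_a=I(y_a;y_{<a}\mid u_a,o_a)$. Lemma 6 thus yields

$$\kappa\sum_{a\le r}I_a\le\sum_{a\le r}\mathbb E(u_a-\varepsilon).\tag{20}$$

On the other hand, $I_a\ge\mathbb E\mathcal H(u_a)-H(y_a\mid y_{<a})$. By (19) and (20),

$$\limsup_{r\to\infty}\frac1r\sum_{a\le r}\mathbb E[\chi(u_a)-\chi(\varepsilon)]\le0.$$

Concavity gives $\chi(u)-\chi(\varepsilon)\ge(u-\varepsilon)(\chi(1)-\chi(\varepsilon))$ on $[\varepsilon,1]$. Hence both sides of (20) are $o(r)$. Along some sequence of indices $a$, we therefore have $\mathbb E|u_a-\varepsilon|\to0$ and $I_a\to0$.

Along this sequence, the entropies of $y_a$ given $(u_a,o_a)$, given $y_{<a}$, and given both, all tend to $\mathcal H(\varepsilon)$. By Pinsker's inequality, the three conditional probabilities become equal in the limit. With (19), this gives

$$\Phi\Big(\frac{T-o_a}{\sqrt{u_a}}\Big)\to\Phi\Big(\frac{T-g_0}{\sqrt\varepsilon}\Big),$$

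and so $o_a\to g_0$, both in probability.

Choose $B'\subset s'$ to minimize the average over $J$ of $\min\{1,|g(B)-g'(B')|\}$. The tuple $(\mathcal F,B,s_a,s_a')$ has the law of $(\mathcal F,B,s,s')$, and the old part of $s_a'$ is an admissible choice. So the expected minimum has limit superior at most $\mathbb E\min\{1,|g_0-o_a|\}$, for every $a$. This proves (18).

**Step 3: the correspondence is a relabeling.** Condition on $(\mathcal F,s,s')$. The bits $b_\mu=\mathbf 1\{\mu\in B\}$, for $\mu\in s$, are independent with mean $1-\varepsilon$. Each indicator $\phi_\nu=\mathbf 1\{\nu\in B'\}$, for $\nu\in s'$, is a Boolean function of these bits. Let $w_{\nu,d}$ be the squared norm of its degree-$d$ part in the orthogonal expansion.

Take copies $B_1,B_2$ of $B$ whose bits have correlation $\rho\in\{0,1/2\}$. By (18), $g(B_1)-g(B_2)$ and $g'(B_1')-g'(B_2')$ have the same limit. Computing its variance by (G) on both sides gives

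$$\mathbb E|B_1'\triangle B_2'|=\mathbb E|B_1\triangle B_2|+o(k).$$

In the same way, $\mathbb E|B'|=(1-\varepsilon)k+o(k)$. The first identity reads

$$\mathbb E\sum_\nu\sum_{d\ge1}(1-\rho^d)w_{\nu,d}=(1-\rho)\varepsilon(1-\varepsilon)k+o(k).$$

Comparing the two values of $\rho$ shows that the total weight in degrees $d\ge2$ is $o(k)$. The total variance is $\varepsilon(1-\varepsilon)k+o(k)$.

We use the Friedgut–Kalai–Naor theorem for a fixed bias [16]: as the weight of a Boolean function above degree one tends to zero, so does its distance from the Boolean functions of at most one coordinate, uniformly in the dimension. Thus almost every $\phi_\nu$ is close to a constant, to some $b_\mu$, or to some $1-b_\mu$. The total variance rules out a positive fraction of constants. The value of $\mathbb E|B'|$ then rules out a positive fraction of negations.

So there is a map $\tau:s'\to s$, not depending on $B$, such that $\mathbb E|B'\triangle\tau^{-1}(B)|=o(k)$. By (G) and (18),

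$$g(B)-g'(\tau^{-1}B)=k^{-1/2}\sum_{\mu\in s}b_\mu\Big(X_{J\mu}-\sum_{\tau(\nu)=\mu}X'_{J\nu}\Big)\to0$$

in probability. The fourth moment of a linear form in the $b_\mu$ is at most a constant, depending on $\varepsilon$, times the square of its second moment. The Paley–Zygmund inequality therefore gives

$$\frac1k\sum_{\mu\in s}\Big(X_{J\mu}-\sum_{\tau(\nu)=\mu}X'_{J\nu}\Big)^2\to0\quad\text{in probability.}$$

Keep only the indices $\mu$ with at most one preimage. The restricted sum is bounded by $\frac2k\big(\sum_{\mu\in s}X_{J\mu}^2+\sum_{\nu\in s'}X_{J\nu}'^2\big)$, which is bounded in mean square. So it also tends to zero in mean.

With high probability, all columns of $X$ have squared norm $(1+o(1))n$. Hence only $o(k)$ elements of $s$ have no preimage. Since $|s|\sim|s'|\sim k$, all but $o(k)$ have exactly one. Let $\delta_\mu$ be the Hamming distance on the core from $\eta^\mu$ to the nearest pattern of $\eta'$, divided by $Nf$ and capped at one. We have shown that

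$$\mathbb E\sum_{\mu\in s}\delta_\mu=o(k).\tag{21}$$

**Step 4: all patterns.** The numbers $\delta_\mu$ depend only on $\mathcal F$, and (21) holds for every neuron outside the core. Since $Nf\gg\ln N$, with high probability every pattern of $\eta$ and of $\eta'$ activates $(1-c+o(1))Nf$ of those neurons. Summing (21) over them gives $\mathbb E\sum_\mu\delta_\mu=o(p)$.

The neurons outside the core add at most $2(1-c+o(1))Nf$ to any Hamming distance. Let $c\uparrow1$. Then all but $o(p)$ true patterns are within $o(Nf)$ of a sampled pattern.

With high probability, distinct true patterns are more than $Nf$ apart, so this matching is injective. Extend it to a permutation. With high probability every pattern has at most $2Nf$ active neurons, so the unmatched patterns contribute $o(Npf)$ errors. ∎

### VI. Proof of Proposition 3

Condition on the chosen pattern, the cue, and row $i$. We may assume $|k_i-k|\le k^{2/3}$, which fails with probability $o(f)$. We may also assume that the size of the cue is within $\ell^{1/4}\sqrt{Nf}$ of $\beta Nf$, which holds with high probability.

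For $j\ne i$ in the cue, the weights $W_{ij}$ are independent Bernoulli variables. Their mean is $r_+(k_i)$ if neuron $i$ is active in the pattern, and $r_-(k_i)$ otherwise. Both means tend to $R$.

Up to a constant depending on $k_i$, the quantity $f(1-f)\sqrt p\,G_{ij}$ equals $\sum_\mu(\eta_i^\mu-f)\eta_j^\mu$. Single out one pattern in which $i$ is active and one in which it is silent. Their coefficients are $1-f$ and $-f$, which differ by one. Comparing the two cases gives

$$r_+-r_-=(1-f)\,\mathbb P\big((1-f)B_1-fB_0\in\mathcal J\big).$$

Here $B_1\sim\mathrm{Bin}(k_i-1,f)$ and $B_0\sim\mathrm{Bin}(p-k_i-1,f)$ are independent. The interval $\mathcal J$ has length one and lies at $(T+o(1))f\sqrt p$ from the mean.

The fluctuations of $fB_0$ are $o(f\sqrt p)$, and for each value of $B_0$ at least one integer $B_1$ satisfies the condition. The local limit theorem for the binomial law gives

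$$r_+-r_-\ge(1-o(1))\,d,\qquad d=\frac{\varphi(T)}{f\sqrt p}.$$

Choose $\delta\in(0,1)$ with $(1-\delta)^2\beta S_c>S$, and set $\theta_i=\beta Nf\,[r_-(k_i)-R+(1-\delta)d]$. The gap $\beta Nfd$ has order $\sqrt{Nf\ell}$, so the variation in cue size is negligible. By Chebyshev's inequality, an active neuron fails to fire with probability $o(1)$. By Bernstein's inequality, a silent neuron fires with probability at most

$$\exp\Big(-(1-o(1))\frac{(1-\delta)^2\beta Nfd^2}{2R(1-R)}\Big)=f^{(1-\delta)^2\beta S_c/S-o(1)}=o(f).$$

Summing over neurons and applying Markov's inequality completes the proof. ∎
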